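# Sharp Smoothness Conditions for the Stability of Nested Unions and Intersections of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider feasibility regions $\{x\in E^n\mid g(x)\le b\}$, where $g$ is built from finitely many $C^r$ functions by finite maxima and minima and by $k$ nested maxima or minima over cubes of dimensions $d_1,\dots,d_k\ge1$, listed from the outside in. Let $T=(d_1+1)\cdots(d_{k-1}+1)d_k$. We prove that the Clarke critical values of $g$ have zero Hausdorff measure in dimension $nT/r$. Hence, if $r\ge nT$ and the regions are bounded, they are Lipschitz stable under uniform perturbations at every feasible level $b$ outside a closed null set. If $r<nT$, then for every prescribed order of the $k$ maxima and minima, this class contains an example in which the levels where lower semicontinuity fails have a closure of positive measure. For strict differentiability of $g$ almost everywhere, the exact order of smoothness in the same class is $T$.

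**Key Words.** Stability of infinite programs, disjunctive constraints, nested minimax functions, Morse–Sard theorem, generalized gradients.

## 1. Introduction

The right-hand side of a constraint is seldom known exactly. Even when stability cannot be verified at one given level, it is therefore useful to know that almost every level lies in an interval of stable ones. For a single smooth constraint with bounded level sets, the Morse–Sard theorem gives this assurance, provided that the function has as many derivatives as variables.

This paper asks what becomes of that proviso for the program

P: maximize $f(x)$ subject to $x\in\bigcup_{y_1}\bigcap_{y_2}\bigcup_{y_3}\cdots\{x\in E^n\mid h(x,y_1,\dots,y_k)\le b\}$.

Each $y_j$ ranges over a cube of dimension $d_j$. The unions and intersections may occur in any order, and finite unions and intersections may be inserted anywhere. Such regions describe decisions that must survive several rounds of disturbance and recourse.

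Greenberg and Pierskalla (Ref. 1, Section 5) observed that a composition of this kind reduces to one constraint $g(x)\le b$, with a minimum in place of each union and a maximum in place of each intersection. In their continuity theory, the number of operations then plays no further role. However, $g$ is not smooth, and it is natural to ask how smooth the original data must be for almost every level to be stable. We show that the answer is exactly

$$r\ \ge\ n\,(d_1+1)(d_2+1)\cdots(d_{k-1}+1)\,d_k .$$

Thus the dimensions of the index sets multiply. With one decision variable and ten nested intervals, the data depend on only eleven variables, yet 512 derivatives are needed. It makes no difference which of the $k$ operations are unions and which are intersections.

## 2. Background and Notation

Fix positive integers $n,k,r,d_1,\dots,d_k$, and let $\Gamma_j=[-1,1]^{d_j}\subset E^{d_j}$. A *lattice combination* of finitely many functions is obtained from them by finitely many pointwise maxima and minima.

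We define classes of functions on Euclidean spaces of arbitrary dimension. The class $\mathcal G_{k+1}$ consists of the lattice combinations of $C^r$ functions. For $j\le k$, the class $\mathcal G_j$ consists of the lattice combinations of *blocks*

$$x\mapsto\max_{y\in\Gamma_j}G(x,y)\qquad\text{or}\qquad x\mapsto\min_{y\in\Gamma_j}G(x,y),\qquad G\in\mathcal G_{j+1}.$$

Given a *pattern* $Q\in\{\max,\min\}^k$, we write $\mathcal G_j(Q)$ for the subclass in which only the operation $Q_i$ is applied over $\Gamma_i$, for each $i\ge j$.

These classes consist of locally Lipschitz functions and contain the $C^r$ functions. They are preserved by smooth substitutions, addition of smooth functions, and multiplication by positive constants. Negation reverses the pattern. Any other cube may replace $\Gamma_j$. So may a compact smooth $d_j$-manifold, since it is a finite union of smooth images of cubes. Set

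$$T_k=d_k,\qquad T_j=(d_j+1)T_{j+1}\quad(j<k),\qquad T=T_1 .$$

As in Ref. 1, let $\sigma(h)=\{x\mid h(x)\le0\}$, let $\rho$ be the sup metric, and let $F_{\sup}(h)=\sup\{f(x)\mid x\in\sigma(h)\}$. The map $\sigma$ is *lower semicontinuous* (lsc) at $\bar h$ if the following holds: for each $\epsilon>0$, the set $\sigma(\bar h)$ lies in the $\epsilon$-neighborhood of $\sigma(h)$ whenever $\sigma(h)\ne\varnothing$ and $\rho(h,\bar h)$ is small enough.

We write $\partial g$ for the Clarke gradient, which is the convex hull of the limits of nearby gradients (Ref. 3, Chapter 2). It is nonempty, has a closed graph, and contains all Fréchet subgradients and supergradients. It is a singleton exactly where $g$ is strictly differentiable. For a finite maximum or minimum, it lies in the convex hull of the Clarke gradients of the active functions. A *critical value* is a number $g(x)$ with $0\in\partial g(x)$. The $s$-dimensional Hausdorff measure is denoted by $\mathcal H^s$.

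The closest earlier results are the following.

(1) Let $g$ have bounded level sets, and let $b>\inf g$. Then $\sigma$ is lsc at $g-b$ iff $\{g<b\}$ and $\{g\le b\}$ have the same closure (Ref. 1, extending Evans and Gould, Ref. 2). For continuous $g$, the exceptional levels are thus local minimum values. There are only countably many of these, so the issue is the size of their closure.

(2) The critical values of a $C^r$ function on $E^n$ are null if $r\ge n$ (Morse, Ref. 4), and this is sharp (Whitney, Ref. 5). They have zero $\mathcal H^{n/r}$ measure (Federer, Ref. 6). Barbet, Dambrine, and Daniilidis (Ref. 7) extended Morse's theorem to continuous selections from compactly indexed countable families.

(3) For one minimum of a $C^r$ family over a compact $d$-manifold, the critical values are null if $r\ge n+d(n+1)$. This is due to Barbet, Dambrine, Daniilidis, and Rifford (Ref. 8), who improved a result of Rifford (Ref. 9). For an entropy approach to Sard-type theorems, see Ref. 10.

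(4) For semialgebraic or definable data, Sard-type theorems hold at every depth (Refs. 11–12). These results do not cover general $C^r$ data.

For $k=1$, our condition reads $r\ge nd$, which improves (3). Our main concern is arbitrary depth, for which we know of no earlier determination of the threshold. Products of the numbers $d_j+1$ are familiar from quantifier elimination (Ref. 13), where quantifiers are known to cause explosive growth (Ref. 14). We borrow the idea of that count, but none of those results.

Section 3 develops a way of counting parameters. Section 4 uses it to prove stability, and Section 5 shows that the resulting bounds cannot be improved. All proofs are in the Appendix.

## 3. Fields of Covectors

Let $Z$ be an arbitrary set. The quantities below are functions of $\zeta\in Z$, and no continuity or measurability is assumed. A statement holds *piecewise* if $Z$ is a countable union of subsets on each of which it holds.

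For an ordered pair $(\zeta,\zeta')$, write $w=w(\zeta)$, $w'=w(\zeta')$, and $\Delta w=w'-w$. For functions $A$ and $B\ge0$ of such pairs, write

$$A\prec B$$

if, for every $\epsilon>0$, the set $Z$ is a countable union of subsets in each of which all pairs satisfy $|A|\le\epsilon B$.

**Lemma 3.1.** (i) The relation $\prec$ is preserved by sums and by multiplying the left side by a scalar or matrix function of $\zeta$. Also, $A\prec|A|+B$ implies $A\prec B$.

(ii) Let $\eta$ be a vector function on $Z$. If, for each fixed $\zeta$, $A=o(B)$ as $\Delta\eta\to0$, then $A\prec B$. In particular, $\Delta\eta\prec1$.

(iii) If $t$ is real, $u\in E^e$ with $e\ge1$, and $\Delta t\prec|\Delta u|^r$, then $\mathcal H^{e/r}(t(Z))=0$.

The next lemma is a version with parameters of Morse's decomposition (Ref. 4); compare Moreira (Ref. 15).

**Lemma 3.2.** Let $\varphi(v,u)$ be a $C^r$ vector function on an open set, and suppose that $D_u\varphi=0$ on a set $A$. Then $A$ is a countable union of sets $A_i$ with the following properties. Each $A_i$ lies in a $C^1$ graph $\{(v,a,\chi(v,a))\}$ over an open set, where $a$ consists of some (possibly none or all) of the coordinates of $u$. For $(v,u)\in A_i$, and for $(v',u')$ tending to it within that graph,

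$$\varphi(v',u')-\varphi(v,u)-D_v\varphi(v,u)(v'-v)=o\big(|v'-v|+|a'-a|^r\big).$$

Let $w:Z\to E^m$. A *field* $N$ over $w$ assigns to each $\zeta$ a linear space of covectors on $E^m$. By passing to pieces, we always take the dimensions involved to be constant.

If $w=(w_0,y)$ with $y\in E^d$, let $N^y$ consist of the covectors in $N$ whose $y$-component is zero. This is a field over $w_0$. The $y$-components of $N$ form a space of dimension $\kappa=\dim N-\dim N^y$, and we call $d-\kappa$ the *defect* of $N$ along $y$.

We use three notions of cost. Each is an upper bound, since dummy parameters may be added.

(a) $N$ has *smooth cost* $e$ if, piecewise, there are a function $u:Z\to E^e$ and a $C^r$ map $\Phi$ on an open set such that, for every $\zeta$,

$$\Phi(w,u)=0,\qquad D_u\Phi(w,u)=0,\qquad\text{and the rows of }D_w\Phi(w,u)\text{ span }N .$$

(b) $N$ has *metric cost* $e$ if, piecewise, there is a function $u:Z\to E^e$ such that

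$$\xi\,\Delta w\prec|\Delta w|+|\Delta u|^r\qquad\text{for every choice of }\xi(\zeta)\in N(\zeta).$$

(c) $N$ has *robust cost* $e$ if the following holds on every subset of $Z$. Whenever $N_1$ has smooth cost $e_1$, and $N+N_1$ has defect $\delta$ along some (possibly empty) group $y$ of coordinates, the field $(N+N_1)^y$ has metric cost $e+e_1+\delta$.

**Lemma 3.3.** (i) Smooth costs add under sums of fields, and so do metric costs. The sum of a field of robust cost $e$ and one of smooth cost $e_1$ has robust cost $e+e_1$.

(ii) If $N$ has smooth [robust] cost $e$ and defect $\delta$ along $y$, then $N^y$ has smooth [robust] cost $e+\delta$.

(iii) If $N$ has metric cost $e$ and defect $0$ along $y$, then $N^y$ has metric cost $e$.

(iv) Smooth cost $e$ implies robust cost $e$, which implies metric cost $e$.

So far, the parameters need only satisfy stationarity equations. A parameter that is a maximizer also satisfies an inequality, and this saves one dimension.

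**Lemma 3.4.** Let $z:Z\to E^d$ with $d\ge1$, and let $H_1,\dots,H_l$ be $C^r$ functions of $(w,z)$. Suppose that, for every $\zeta$ and $i$,

$$H_i(w,z)=0,\qquad D_zH_i(w,z)=0,\qquad D_wH_i(w,z)=\xi\neq0,$$

where $\xi=\xi(\zeta)$ does not depend on $i$. Suppose also that, piecewise, all pairs satisfy $\min_iH_i(w',z)\le0$. Then the line field spanned by $\xi$ has robust cost $d-1$.

The last lemma describes the elimination of one block of variables.

**Lemma 3.5.** Let $T'\ge1$, and let $V$ have dimension $s$, robust cost $sT'-1$, and metric cost $(s-1)T'$. If $y\in E^d$ and $V^y$ has dimension $q\ge1$, then $V^y$ has robust cost $(d+q)T'-1$ and metric cost $(d+q-1)T'$.

## 4. Stability of Compositions

Fix a representation of $g\in\mathcal G_j$, and replace every coordinate of every index variable by its sine. Each block is then a maximum or minimum, over all of $E^{d_i}$, of a function that is periodic in the index variable. Thus no boundary conditions arise.

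We define a space $V_g(x)$ of covectors in the variables $(x,t)$, where $t$ stands for the value of $g$.

If $g\in\mathcal G_{k+1}$ is a lattice combination of the $C^r$ functions $h_i$, let

$$V_g(x)=\operatorname{span}\{dt-dh_i(x)\mid h_i(x)=g(x)\}.$$

For a block formed from $G$, and an optimal $y$ at $x$, let $W(x,y)=V_G(x,y)^y$. For $g\in\mathcal G_j$ with $j\le k$, let $V_g(x)$ be the sum of the spaces $W(x,y)$, taken over all blocks whose value at $x$ is $g(x)$ and over all their optimal $y$.

**Lemma 4.1.** (i) If $p\in\partial g(x)$, then $dt-p\,dx\in V_g(x)$.

(ii) Each $W(x,y)$ contains a covector $dt-p\,dx$. If $W(x,y)$ is a line, then $p$ is a Fréchet subgradient of the block at $x$ when the block is a maximum, and a Fréchet supergradient when it is a minimum.

The following theorem carries the induction on the depth.

**Theorem 4.1.** Let $g\in\mathcal G_j$ with $j\le k$. Suppose that $V=V_g(x)$, viewed as a field over $w=(x,g(x))$, has dimension $s$. Then:

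(a) $V$ is piecewise a sum of $s$ line fields, each of smooth cost $T_j$;

(b) $V$ has robust cost $sT_j-1$;

(c) $V$ has metric cost $(s-1)T_j$.

Part (a) alone would lead to the condition $r\ge(n+1)T$. Parts (b) and (c) remove the excess.

**Theorem 4.2.** For every $g\in\mathcal G_1$ on $E^n$, the critical values of $g$ have zero $\mathcal H^{nT/r}$ measure. In particular, they have Lebesgue measure zero if $r\ge nT$.

**Theorem 4.3.** Suppose that $r\ge nT$ and that $g\in\mathcal G_1$ on $E^n$ has bounded level sets. Then there is a closed null set $\Sigma\subset E^1$ with the following property. For each $b\notin\Sigma$ with $\sigma(g-b)\ne\varnothing$, there are $L,\epsilon_0>0$ such that every function $h$ with $\rho(h,g-b)<\epsilon_0$ satisfies $\sigma(h)\neq\varnothing$ and

$$\text{Hausdorff distance}\big(\sigma(h),\sigma(g-b)\big)\le L\,\rho(h,g-b).$$

If $f$ is locally Lipschitz, then $|F_{\sup}(h)-F_{\sup}(g-b)|$ obeys a bound of the same form.

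Maxima and minima are nonexpansive in the sup metric. Hence Theorem 4.3 covers arbitrary uniform perturbations of the individual constraints, including discontinuous ones.

The same count shows when $g$ is essentially smooth in the sense of Borwein and Moors (Ref. 16). Here the number of decision variables drops out.

**Theorem 4.4.** If $r\ge T$, then every $g\in\mathcal G_1$ on $E^n$ is strictly differentiable almost everywhere.

## 5. Unstable Compositions

**Theorem 5.1.** Let $Q$ be any pattern.

(i) Suppose that $0<\beta\le1$ and $\beta r<nT$. Then there are a function $g\in\mathcal G_1(Q)$ on $E^n$ with bounded level sets and a compact set $C$ of Hausdorff dimension $\beta$ such that every point of $C$ is a limit of levels $b$ for which $\sigma$ is not lsc at $g-b$. All points of $C$ are critical values. If $\beta=1$, then $C$ has positive measure.

(ii) If $r<T$, some $g\in\mathcal G_1(Q)$ on $E^n$ fails to be strictly differentiable on a set of positive measure.

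Thus the conditions of Theorems 4.2–4.4 are exact, and so is the dimension $nT/r$ when $r\ge nT$. The examples use finite unions and intersections along with the infinite ones. We do not claim that the same thresholds are necessary for narrower classes, such as a single maximum of a smooth family.

The construction writes a large Cantor set as a sum of thin ones, a device also used for the classical theorem (Ref. 17). The innermost block handles one thin set through a construction of Whitney's type (Ref. 5).

**Lemma 5.1.** Let $K\subset E^2$ be a nonempty compact set of upper box dimension less than $d/r$. Then there are a cube $\Gamma\subset E^d$ and $C^r$ maps $c:E^d\to E^2$ and $p:E^d\to E^1$ such that $p\ge\operatorname{dist}(c,K)$ and $\{c(z)\mid z\in\Gamma,\ p(z)=0\}$ is dense in $K$.

Each further block adds $d_j+1$ sets together. For a union this is easy. To do it with an intersection as well, we need a family of sets in which a set and its complement both split into sums.

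Let $\theta=5^{-1/\beta}\le1/5$ and $\lambda_m=\theta^m(1+2^{-m})$. Then

$$\theta/2\le\lambda_{m+1}/\lambda_m<\theta .$$

For an infinite arithmetic progression $P\subset\mathbb N=\{1,2,\dots\}$, define

$$C_P=\Big\{\sum_{m\in P}\varepsilon_m\lambda_m\ \Big|\ \varepsilon_m\in\{0,\dots,4\}\Big\},\qquad \tau_m(P)=4\sum_{l\in P,\ l>m}\lambda_l,\qquad J_P=[0,\tau_0(P)].$$

For $m\in P$, we have $\tau_m(P)<\lambda_m$. The *gaps of level $m$* of $C_P$ are the intervals $a+(\tau_m(P),\lambda_m)$, where $a$ is a sum of terms of levels at most $m$ with $\varepsilon_m\le3$.

A *coloring* of $P$ divides each interval $[\tau_m(P),\lambda_m]$, $m\in P$, into alternately black and white segments. At least one segment must be white, and the number of segments must be bounded independently of $m$. White segments are open and black ones are closed. The division is copied into every gap of level $m$. Let $U$ be the union of all white segments, and let $B=J_P\setminus U$.

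The coloring is *admissible* if every segment of level $m$ has length at least $4\tau_m(P)$. If $P$ has step at least 2, then $\tau_m(P)\le\lambda_m/6$, so the all-white coloring is admissible.

A function $\psi$ on $E^1$ *realizes* the coloring if $\psi=0$ on $B$ and $\psi\ge\operatorname{dist}(\cdot,B)$ on $J_P$.

**Lemma 5.2.** Let $1\le j\le k$, let $P$ have step $q$, and suppose that $\beta r<qT_j$. Then every admissible coloring of $P$ is realized by a function in $\mathcal G_j(Q)$. The same is true of the all-white coloring of $P=\mathbb N$, provided that $Q_j=\min$.

## 6. Appendix

**Proof of Lemma 3.1.** For (i), first divide $Z$ into pieces on which the multiplier is bounded. The other claims in (i) are immediate.

For (ii), fix $\epsilon$ and an integer $\nu$. Take those $\zeta$ for which $|A|\le\epsilon B$ whenever $|\Delta\eta|<1/\nu$. Divide them into countably many sets on which $\eta$ has diameter less than $1/\nu$, and let $\nu$ vary.

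For (iii), we may assume that $X=u(Z)$ is bounded and that $|\Delta t|\le|\Delta u|^r$. Then $t$ is a function of $u$, and this function extends continuously to $\operatorname{cl}X$. Given $\epsilon$, cover $X$ by countably many sets on which $|\Delta t|\le\epsilon|\Delta u|^r$. The inequality passes to their closures, so we may replace them by disjoint Borel subsets of $\operatorname{cl}X$. Summing over these gives

$$\mathcal H^{e/r}(t(Z))\le\text{const}\cdot\epsilon^{e/r}\,\mathcal H^e(\operatorname{cl}X).$$

Now let $\epsilon\to0$.

**Proof of Lemma 3.2.** Let $u\in E^e$. We first prove the following for any set $A$ and any integer $s\ge0$. The set $A$ has a decomposition into sets $A_i$, lying in graphs of the stated form, such that every function $h$ that is $C^s$ near $A$ and vanishes on $A$ satisfies

$$h(v,a',\chi(v,a'))=o(|a'-a|^s)\qquad\text{as }a'\to a,\text{ at each point of }A_i. \tag{A1}$$

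We use induction on $s+e$. If $s=0$ or $e=0$, take $a=u$. Otherwise, let $A'$ consist of the points of $A$ at which $D_uh=0$ for all such $h$. Apply the case $s-1$ to $A'$ and to the entries of $D_uh$. Integration along the segment from $a$ to $a'$ then gives (A1) on $A'$.

Near a point of $A\setminus A'$, the set $A$ lies in a $C^s$ graph that expresses one coordinate of $u$ through $v$ and the others. Restrict the functions $h$ to this graph, apply the case $e-1$, and compose the graphs. Countably many such neighborhoods cover $A\setminus A'$, so (A1) is proved.

Now apply (A1), with $s=r-1$, to the entries of $D_u\varphi$. Put $\tilde\varphi(v,a)=\varphi(v,a,\chi(v,a))$. Integration gives

$$\tilde\varphi(v,a')-\tilde\varphi(v,a)=o(|a'-a|^r).$$

Also, $\tilde\varphi$ is $C^1$, and $D_v\tilde\varphi=D_v\varphi$ at the point in question. Hence

$$\tilde\varphi(v',a')-\tilde\varphi(v,a')=\big(D_v\varphi(v,u)+o(1)\big)(v'-v).$$

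Adding the two relations completes the proof.

**Proof of Lemma 3.3.** Here and below, local constructions are made piecewise, since countably many neighborhoods suffice.

(i) For smooth costs, concatenate the parameters and the equations. For metric costs, concatenate the parameters. The last claim follows from the first and the definition of robust cost.

(ii) *Smooth cost.* Choose $\kappa$ rows of $\Phi$ and $\kappa$ coordinates of $y$ that give a nonsingular minor. Solve those equations for those coordinates, and substitute the result in $\Phi$. Take the remaining $\delta$ coordinates of $y$, together with $u$, as the new parameters.

At the given points, the derivative in $u$ is still zero. The substitution subtracts from each row of $D_w\Phi$ the combination of the chosen rows that cancels its chosen $y$-coordinates. Since the $y$-components have rank $\kappa$, this cancels its whole $y$-component. The resulting rows span $N^y$.

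*Robust cost.* Let $N_1$ be a field over $w_0$ of smooth cost $e_1$, and let $y_0$ be a group of coordinates of $w_0$. Regarded as a field over $w$, $N_1$ has the same smooth cost, and $(N+N_1)^y=N^y+N_1$. The defect of $N+N_1$ along $(y,y_0)$ is therefore $\delta$ plus the defect of $N^y+N_1$ along $y_0$. Now apply the definition to $N$.

(iii) For each $i$, the field $N$ contains a covector whose $y$-component is $dy_i$. Hence, piecewise,

$$|\Delta y|\le\text{const}\cdot(|\Delta w_0|+|\Delta u|^r).$$

Substitute this into the estimate for $\xi\in N^y$.

(iv) Suppose that $N$ has smooth cost $e$. Discard dependent rows of $\Phi$, and solve for some coordinates of $w$. This gives $w=(v,\varphi(v,u))$, where $D_u\varphi=0$ at the given points and $N$ is spanned by the rows of $(-D_v\varphi,\,I)$. Lemmas 3.2 and 3.1(ii) show that $N$ has metric cost $e$.

Combining this with the smooth cases of (i) and (ii) shows that $N$ has robust cost $e$. For the last implication, take $N_1=0$ and $y$ empty.

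**Proof of Lemma 3.4.** Let $N_1$ have smooth cost $e_1$, with parameters $u_1$. Let $w=(w_0,y)$, let $N=N_1+\operatorname{span}\xi$ have defect $\delta$ along $y$, and put $e=e_1+\delta$. We must show that $N^y$ has metric cost $e+d-1$. Where $\xi\in N_1$, this follows from Lemma 3.3, so assume that $\xi\notin N_1$.

(i) *Coordinates.* After dependent rows are discarded, the equations for $N_1$ define a $C^r$ manifold $M$ of points $(w,u_1)$. At the given points, its tangent space is $N_1^\perp\times E^{e_1}$, which contains the hyperplane $S=N^\perp\times E^{e_1}$. The projection $\pi$ onto $w_0$ maps $S$ onto $(N^y)^\perp$, with a kernel of dimension $e$.

Choose coordinates $v$ of $w_0$ that form a coordinate system on $\pi(S)$. Add $e$ ambient coordinates $u$ to obtain a coordinate system on $S$, and one more, $s$, to obtain a chart of $M$. Then $w_0=(v,\varphi(v,u,s))$ and $\partial H_i/\partial s\neq0$.

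Reversing $s$ if necessary, we may work in a box on which $\partial H_i/\partial s>0$ and on which $H_i=0$ is a $C^r$ graph $s=s_i(v,u,z)$, for every $i$. Put

$$\varphi_i(v,u,z)=\varphi\big(v,u,s_i(v,u,z)\big).$$

At the given points, each of these graphs has tangent space $S\times E^d$. Hence $D_{(u,z)}\varphi_i=0$, and $\pi(S)$ is the graph of the matrix $\Lambda=D_v\varphi_i$, which is independent of $i$. It therefore suffices to estimate

$$R=\Delta\varphi-\Lambda\Delta v .$$

(ii) *A dichotomy.* Apply Lemma 3.2 to each $\varphi_i$, with $(u,z)$ in the role of $u$, and intersect the pieces. Suppose that, for some $i$, the variable $a$ omits a coordinate. Then $R\prec|\Delta v|+|\Delta a|^r$, where $a$ has at most $e+d-1$ coordinates, and we are done.

Otherwise, all the graphs in Lemma 3.2 are open sets, and we may evaluate at $(v',u',z)$. With $D=|\Delta v|+|\Delta u|^r$, this gives

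$$\varphi_i(v',u',z)-\varphi(v,u,s)-\Lambda\Delta v\prec D\qquad\text{for all }i. \tag{A2}$$

We shall show that $R\prec D$, which gives metric cost $e\le e+d-1$. Since some $H_i(w',z)$ is nonpositive,

$$\mu=\max_is_i(v',u',z)-s'\ge0 .$$

Let $\varphi_s$ denote $\partial\varphi/\partial s$ at $\zeta$.

(iii) *The case $\varphi_s\ne0$.* For an index $i$ attaining the maximum, continuity of the derivative gives

$$\varphi_i(v',u',z)-\varphi(v',u',s')-\varphi_s\mu\prec\mu .$$

Together with (A2), this yields $R+\varphi_s\mu\prec D+\mu$.

Now interchange $\zeta$ and $\zeta'$, and write $\mu^*=\mu(\zeta',\zeta)$. Since $\Delta\Lambda\prec1$ and $\Delta\varphi_s\prec1$, we obtain $-R+\varphi_s\mu^*\prec D+\mu^*$. Adding the two relations gives

$$\varphi_s(\mu+\mu^*)\prec D+\mu+\mu^* .$$

By Lemma 3.1(i), $\mu+\mu^*\prec D$. Hence $R\prec D$.

(iv) *The case $\varphi_s=0$.* Now $D_{(u,s)}\varphi=0$ and $D_v\varphi=\Lambda$ at the given points. Lemma 3.2 gives $R\prec D+|\Delta s|^r$. From $\mu\ge0$, we have, piecewise,

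$$\Delta s\le\max_i\big[s_i(v',u',z)-s_i(v,u,z)\big]\le\text{const}\cdot(|\Delta v|+|\Delta u|).$$

By symmetry, the same bound holds for $|\Delta s|$. On bounded pieces, $|\Delta s|^r\le\text{const}\cdot D$, and again $R\prec D$.

**Proof of Lemma 3.5.** We have $s=\kappa+q$ with $\kappa\le d$. By Lemma 3.3(ii), $V^y$ has robust cost

$$(\kappa+q)T'-1+d-\kappa\le(d+q)T'-1 .$$

If $\kappa<d$, the left side is also at most $(d+q-1)T'$, and Lemma 3.3(iv) gives the metric cost. If $\kappa=d$, Lemma 3.3(iii) gives metric cost $(s-1)T'=(d+q-1)T'$.

**Proof of Lemma 4.1.** Consider a block $\ell(x)=\max_yG(x,y)$; minima are symmetric. Suppose that $\ell$ is differentiable at $x'$ and that $y'$ is optimal there. Then $(\nabla\ell(x'),0)$ is a Fréchet supergradient of $G$ at $(x',y')$. The maximizers may be chosen in a bounded set, so passing to limits gives

$$\partial\ell(x)\subset\operatorname{conv}\{p\mid(p,0)\in\partial G(x,y)\text{ for some optimal }y\}. \tag{A3}$$

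The set $\{p\mid dt-p\,dx\in V_g(x)\}$ is convex. Hence (i) follows by induction from (A3) and the rule for finite maxima and minima.

For (ii), fix an optimal $y$ at $x$, and let

$$\tilde\ell(x')=\max_{y'}\big[G(x',y')-|y'-y|^2\big].$$

At $x$, the only maximizer is $y$, and the penalty has zero gradient there. The argument for (A3), together with (i), shows that $dt-p\,dx\in W(x,y)$ for every $p$ in the nonempty set $\partial\tilde\ell(x)$.

If $W(x,y)$ is a line, then $\partial\tilde\ell(x)=\{p\}$, so $\tilde\ell$ is differentiable at $x$ with gradient $p$. Since $\ell\ge\tilde\ell$, with equality at $x$, the claim follows.

**Proof of Theorem 4.1.** We use downward induction on $j$. Part (a) holds for $j=k+1$ with $T_{k+1}=0$, by taking $\Phi=t-h_i$. Let $j\le k$ and $d=d_j$.

Consider one block formed from $G$, whose value is $t=g(x)$ for every $\zeta$ under consideration, and any choice of optimal $y(\zeta)$. Let $W=V_G^y$ have dimension $q$. By Lemma 4.1, $q\ge1$. Let $\kappa=\dim V_G-q$.

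(i) *Smooth cost.* By induction, $V_G$ has a basis whose members span lines of smooth cost $T_{j+1}$. Choose $\kappa$ members with independent $y$-components. Adjoining any other member gives a field $N$ of defect $d-\kappa$ for which $N^y$ is a line. These lines span $W$, and each has smooth cost

$$(\kappa+1)T_{j+1}+d-\kappa\le T_j .$$

The space $V$ is a sum of at most $s$ spaces $W$. Extracting a basis piecewise proves (a).

(ii) *$W$ has robust cost $qT_j-1$.* For $j<k$, use Lemma 3.5 and the inequality $d+q\le q(d+1)$.

For $j=k$, the field $V_G$ has smooth cost 0, so $W$ has smooth cost $d-\kappa$. This suffices unless $q=1$ and $\kappa=0$. In that case, all the functions $h_i$ active at $(x,y)$ have the same differential, and its $y$-component is zero. Fix the active set on each piece.

Suppose that the block is a maximum. For $x'$ near $x$, the value $G(x',y)$ equals $h_i(x',y)$ for some active $i$, and $G(x',y)\le t'$. Hence, piecewise,

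$$\min_i\,[h_i(x',y)-t']\le0 .$$

Lemma 3.4, with $z=y$ and $H_i=h_i-t$, gives robust cost $d-1$. For a minimum, use $H_i=t-h_i$.

(iii) *$W$ has metric cost $(q-1)T_j$.* First let $q\ge2$. For $j=k$, use the smooth cost $d$. For $j<k$, use Lemma 3.5 and the inequality $d+q-1\le(q-1)(d+1)$.

Now let $q=1$, with $W$ spanned by $dt-p\,dx$. By Lemmas 4.1(ii) and 3.1(ii), the negative part of $\Delta t-p\,\Delta x$ is $\prec|\Delta x|$ when the block is a maximum. Interchanging $\zeta$ and $\zeta'$, and using $\Delta p\prec1$, gives the same for the positive part. Minima are symmetric. Thus $W$ has metric cost 0.

(iv) *Conclusion.* Piecewise, $V$ is the sum of one field $W$ and $s-q$ of the lines in (a). Lemma 3.3(i) and (iv) now give (b) and (c).

**Proof of Theorem 4.2.** Let $Z$ be the set of critical points. By Lemma 4.1, $dt\in V_g(x)$ on $Z$, so $V_g^x$ is the line spanned by $dt$. Apply Theorem 4.1 and Lemma 3.5, with $x$ in the role of $y$, $d=n$, and $q=1$. This line then has metric cost $nT$. Thus, piecewise,

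$$\Delta t\prec|\Delta t|+|\Delta u|^r,\qquad u\in E^{nT}.$$

Parts (i) and (iii) of Lemma 3.1 complete the proof.

**Proof of Theorem 4.3.** Let $\Sigma$ be the set of critical values. It is null by Theorem 4.2. It is closed because the level sets are compact and $\partial g$ has a closed graph. For the same reasons, given $b\notin\Sigma$, there are $c,\epsilon_0>0$ such that

$$\operatorname{dist}(0,\partial g(x))\ge c\qquad\text{whenever }|g(x)-b|\le\epsilon_0 .$$

Let $\epsilon=\rho(h,g-b)<\epsilon_0$, and suppose that $b-\epsilon<g(x)\le b+\epsilon$. Choose $x'$ to minimize

$$\max\{g(x'),\,b-\epsilon\}+(c/2)|x'-x| .$$

Then $g(x')\le g(x)$ and $|x'-x|\le4\epsilon/c$. If $g(x')>b-\epsilon$, then $\partial g(x')$ contains a vector of norm at most $c/2$, which is impossible.

Hence $\{g\le b+\epsilon\}$ lies within distance $4\epsilon/c$ of $\{g\le b-\epsilon\}$. Both $\sigma(h)$ and $\sigma(g-b)$ lie between these two bounded sets, and the assertions follow.

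**Proof of Theorem 4.4.** Restrict $g$, with its representation, to a line parallel to the $i$th axis. The space $V$ of the restriction is obtained from $V_g$ by deleting the components along the other coordinates of $x$. Indeed, this deletion commutes with sums and with the operations $N\mapsto N^y$.

Suppose that two elements of $\partial g(x)$ differ in their $i$th components. By Lemma 4.1, the restricted space is then the whole plane of covectors in $(x_i,t)$. On the set of such points of the line, Theorem 4.1(c) gives, piecewise,

$$|\Delta x_i|+|\Delta t|\prec|\Delta u|^r,\qquad u\in E^T .$$

This set is null by Lemma 3.1(iii). The corresponding subset of $E^n$ is Borel, since $\partial g$ is locally bounded and has a closed graph. By Fubini's theorem, it is null for each $i$.

**Proof of Lemma 5.1.** Choose $\gamma<\gamma'<d/r$, with $\gamma$ greater than the upper box dimension of $K$. Choose $\omega\in(0,1)$ with $4^d\omega^{\gamma'-\gamma}<1$. Take finite sets $K_m\subset K$, with $K_0=\{e_0\}$, such that $K_m$ has $O(\omega^{-m\gamma})$ points and every point of $K$ is within $O(\omega^m)$ of $K_m$.

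Regard these sets as the disjoint levels of a tree, in which the parent $e^-$ of $e\in K_m$ is a nearest point of $K_{m-1}$. For $e\in K_m$, define $\ell(e)>0$ by

$$\ell(e)^d=\sum_{e'}4^{d(m'-m)}\,\omega^{m'\gamma'},$$

where $e'$ runs over $e$ and its descendants, and $m'$ is the level of $e'$. The series converges, and

$$\ell(e)\ge\omega^{m\gamma'/d},\qquad \ell(e)^d>4^d\sum_{e'^-=e}\ell(e')^d .$$

Assign to each $e$ a cube of side $\ell(e)$, so that the cubes of its children have disjoint interiors and lie in the concentric cube of half the side. To do this, round their sides up to dyadic fractions of $\ell(e)/2$ and place the largest first. The rounded cubes have total volume at most $(\ell(e)/2)^d$, so they fit. Let $\Gamma$ be the cube of $e_0$.

Let $\chi_e$ be rescaled copies of one smooth function with values in $[0,1]$, equal to 1 on the half cube of $e$ and supported in the interior of its cube. Put

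$$c=e_0+\sum_{e\ne e_0}(e-e^-)\chi_e,\qquad p=2\sum_{e\neq e_0}|e-e^-|\,\chi_e(1-\chi_e).$$

The terms of level $m$ have disjoint supports and $C^r$ norms $O(\omega^{m(1-\gamma'r/d)})$. Hence both series converge in $C^r$.

At any $z$, the nodes with $\chi_e(z)>0$ form a chain, and $\chi_e(z)=1$ for all of them except possibly the last. If the chain is infinite or contains no node other than $e_0$, then $c(z)\in K$. If it ends at $e\neq e_0$, then $c(z)=(1-\chi_e)e^-+\chi_ee$, which is within $p(z)$ of $K$. Finally, at a corner of the half cube of $e$, we have $c=e$ and $p=0$.

**Proof of Lemma 5.2.** We use downward induction on $j$.

(i) *The innermost block.* Let $j=k$. Admissibility is not needed in this case. Let $K\subset E^2$ consist of the points $(x,x)$ with $x\in C_P$, together with the pairs $(\alpha,\alpha')$ of endpoints of

- the black segments, if $Q_k=\min$;
- the white segments, if $Q_k=\max$.

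This set is compact. For each $m$, it is covered by $O(5^{m/q})$ sets of diameter $O(\theta^m)$. Its upper box dimension is therefore at most $\beta/q<d_k/r$.

Take $c=(c_1,c_2)$, $p$, and $\Gamma$ from Lemma 5.1. According to the case, put

$$\psi(x)=\min_{z\in\Gamma}\big[\max\{c_1(z)-x,\ x-c_2(z),\ 0\}+p(z)\big]$$

or

$$\psi(x)=\max\Big\{0,\ \max_{z\in\Gamma}\big[\min\{x-c_1(z),\ c_2(z)-x\}-p(z)\big]\Big\}.$$

The expressions in $c$ are 1-Lipschitz. By Lemma 5.1, the extremum over $\Gamma$ thus equals the corresponding extremum over $K$ without $p$. In both cases, $\psi=\operatorname{dist}(\cdot,B)$ on $J_P$.

(ii) *Splitting a coloring.* Let $j<k$ and $d=d_j$. Split $P$ into $d+1$ interlaced progressions $P_0,\dots,P_d$ of step $q'=(d+1)q$. Then $\beta r<q'T_{j+1}$. For $m\in P_i$, put

$$\eta_m=\tau_m(P)-\tau_m(P_i)=\sum_{l\ne i}\tau_m(P_l).$$

Termwise comparison gives $\tau_m(P_i)\le\tau_m(P)/5$, so $\eta_m\ge4\tau_m(P_i)$.

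Call black the *leading* color if $Q_j=\min$, and white if $Q_j=\max$. Color level $m$ of $P_i$ as follows. Each leading segment of $P$ with endpoints $\alpha<\alpha'$ becomes a leading segment with endpoints $\alpha$ and $\alpha'-\eta_m$. The rest of $[\tau_m(P_i),\lambda_m]$ receives the other color.

The new leading segments have length at least $3\tau_m(P)$, and the others have length at least $\eta_m$. There is still a white segment at every level. Hence the new colorings are admissible. This also holds in the exceptional case $P=\mathbb N$, where they are all white.

Let $B_i$ and $U_i$ be their black and white sets, and let $\psi_i\in\mathcal G_{j+1}(Q)$ realize them. Define

$$\psi_i^+(x)=\max\{\psi_i(x),-x,\,x-\tau_0(P_i)\},\qquad \psi_i^-(x)=\min\{\psi_i(x),\,x,\,\tau_0(P_i)-x\}.$$

Then $\psi_i^+$ vanishes on $B_i$ and is at least $\operatorname{dist}(\cdot,B_i)$ everywhere. The function $\psi_i^-$ is nonpositive off $U_i$ and is at least $\operatorname{dist}(\cdot,B_i)$ on $U_i$.

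We use the following observation. Suppose that $x_l\in J_{P_l}$ for $l=0,\dots,d$, and let $m\in P_i$ be the least level of a gap containing one of these points. Then

$$x_i\in a_i+(\tau_m(P_i),\lambda_m),\qquad x_l\in a_l+[0,\tau_m(P_l)]\quad(l\neq i),$$

where $a=\sum_la_l$ is the base point of a gap of level $m$ of $C_P$. Every such $a$ splits in this way. If $x_i$ lies in a leading segment, then $\sum_l x_l$ lies in the corresponding leading segment of $P$, because the other points contribute an offset between 0 and $\eta_m$.

Below, $(x_1,\dots,x_d)$ ranges over the cube $J_P^d$, and $x_0=x-x_1-\dots-x_d$.

(iii) *Unions.* Let $Q_j=\min$. The observation and the identity $C_P=\sum_l C_{P_l}$ give $\sum_l B_l\subset B$.

Conversely, consider a black segment $a+[\alpha,\alpha']$ of level $m\in P_i$. Take all the $x_l$ with $l\ne i$ equal to $a_l$, or all equal to $a_l+\tau_m(P_l)$. The sums then cover $a+[\alpha,\alpha'-\eta_m]$ and $a+[\alpha+\eta_m,\alpha']$, and hence the whole segment. Thus $B=\sum_l B_l$, and

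$$\psi(x)=(d+1)\min_{x_1,\dots,x_d}\ \max_l\psi_l^+(x_l)$$

realizes the coloring.

(iv) *Intersections.* Let $Q_j=\max$, and put

$$\psi(x)=\max\Big\{0,\ \max_{x_1,\dots,x_d}\ \min_l\psi_l^-(x_l)\Big\}.$$

The observation gives $\sum_l U_l\subset U$, so $\psi=0$ on $B$.

Let $x$ lie in a white segment $a+(\alpha,\alpha')$ of level $m\in P_i$, at distance $\delta$ from the nearer endpoint. For $l\ne i$, let $m'$ be the least element of $P_l$ with $m'>m$ and $\lambda_{m'}\le\delta/(2d)$. Since $\delta\le\lambda_m$,

$$\lambda_{m'}\ge(\theta/2)^{q'}\delta/(2d).$$

By admissibility, the white segments of level $m'$ therefore have length at least $2c\delta$, where $c\in(0,1/2]$ depends only on $\theta,q,d$.

Within $a_l+[0,\tau_m(P_l)]$, take the first gap of level $m'$ if $x$ is nearer to $a+\alpha$, and the last such gap otherwise. This gap lies within $\delta/(2d)$ of the corresponding end of the interval. Let $x_l$ be the midpoint of a white segment in it. Then $\psi_l^-(x_l)\ge c\delta$.

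For $x_i=x-\sum_{l\ne i}x_l$, the number $x_i-a_i$ lies, respectively, in

$$[\alpha+\delta/2,\ \alpha+\delta]\qquad\text{or}\qquad[\alpha'-\eta_m-\delta,\ \alpha'-\eta_m-\delta/2].$$

We have $\eta_m\le(\alpha'-\alpha)/4$ and $\delta\le(\alpha'-\alpha)/2$. Hence this number lies in $(\alpha,\alpha'-\eta_m)$, at distance at least $\delta/2$ from both ends. It follows that $\psi(x)\ge c\delta$, and $\psi/c$ realizes the coloring.

**Proof of Theorem 5.1.** Let $C=C_{\mathbb N}$, a perfect compact set. After $m$ levels, it is covered by $5^m$ disjoint intervals of length $\tau_m(\mathbb N)$, which is comparable to $\theta^m$. Giving these intervals equal mass shows that $C$ has Hausdorff dimension $\beta$. If $\beta=1$, their total length is at least 1 for every $m$, so $C$ has positive measure.

(i) First suppose that $n\ge2$ or $Q_1=\min$. Let $P_1,\dots,P_n$ be the residue classes of $\mathbb N$ modulo $n$. Apply Lemma 5.2 to their all-white colorings, and form $\psi_i^+$ as in its proof. These functions belong to $\mathcal G_1(Q)$, vanish on $C_{P_i}$, and are at least $\operatorname{dist}(\cdot,C_{P_i})$ everywhere. Put

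$$g(x)=\sum_{i=1}^nx_i+(n+1)\max_i\psi_i^+(x_i).$$

Since $x_i\ge-\psi_i^+(x_i)$, we have $g(x)\ge\max_i\operatorname{dist}(x_i,C_{P_i})$. Hence the level sets are bounded.

Let each $\bar x_i$ be the right endpoint of a gap of $C_{P_i}$. For $x$ near $\bar x$, we have $x_i\ge\bar x_i-\psi_i^+(x_i)$, so

$$g(x)\ge\sum_i\bar x_i=g(\bar x).$$

These local minimum values are dense in $\sum_i C_{P_i}=C$.

Now suppose that $n=1$ and $Q_1=\max$. Take $\psi^+$ for the all-white coloring of $\mathbb N$ and the reversed pattern. Put

$$g(x)=\max\{x-2\psi^+(x),\ |x|-c_0\},$$

with $c_0$ so large that the first term is the larger on $J_{\mathbb N}$. Then $g\in\mathcal G_1(Q)$ has bounded level sets, and $g(x)=x$ on $C$. At the midpoint of each gap, $g$ is smaller than at both endpoints, so the gap contains a local minimizer. By continuity, the local minimum values have every point of $C$ in their closure.

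In either case, let $b>\min g$ be the value at a local minimizer $\bar x$. For small $\epsilon>0$, the set $\sigma(g-b+\epsilon)$ is nonempty and misses a fixed neighborhood of $\bar x\in\sigma(g-b)$. Hence $\sigma$ is not lsc at $g-b$. Since $C$ is perfect, each of its points is a limit of such levels. These levels are critical values, and the set of critical values is closed, so it contains $C$.

(ii) Take $\beta=1$. By Lemma 5.2, the all-white coloring of $\mathbb N$ is realized by some $\psi$ such that $\psi$ or $-\psi$ belongs to $\mathcal G_1(Q)$. On the left half of any gap, the difference quotient of $\psi$ is at least 1. On the right half, it is at most $-1$. Gaps accumulate at every point of $C$. Hence $g(x)=\pm\psi(x_1)$ is not strictly differentiable at any point of $C\times E^{n-1}$.

## References

1. GREENBERG, H. J., and PIERSKALLA, W. P., *Stability Theorems for Infinitely Constrained Mathematical Programs*, Journal of Optimization Theory and Applications, Vol. 16, Nos. 5/6, 1975.
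2. EVANS, J. P., and GOULD, F. J., *Stability in Nonlinear Programming*, Operations Research, Vol. 18, pp. 107–118, 1970.
3. CLARKE, F. H., *Optimization and Nonsmooth Analysis*, John Wiley and Sons, New York, 1983.
4. MORSE, A. P., *The Behavior of a Function on Its Critical Set*, Annals of Mathematics, Vol. 40, pp. 62–70, 1939.
5. WHITNEY, H., *A Function Not Constant on a Connected Set of Critical Points*, Duke Mathematical Journal, Vol. 1, pp. 514–517, 1935.
6. FEDERER, H., *Geometric Measure Theory*, Springer, New York, 1969.
7. BARBET, L., DAMBRINE, M., and DANIILIDIS, A., *The Morse–Sard Theorem for Clarke Critical Values*, Advances in Mathematics, Vol. 242, pp. 217–227, 2013.
8. BARBET, L., DAMBRINE, M., DANIILIDIS, A., and RIFFORD, L., *Sard Theorems for Lipschitz Functions and Applications in Optimization*, Israel Journal of Mathematics, Vol. 212, pp. 757–790, 2016.
9. RIFFORD, L., *A Morse–Sard Theorem for the Distance Function on Riemannian Manifolds*, Manuscripta Mathematica, Vol. 113, pp. 251–265, 2004.
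10. YOMDIN, Y., and COMTE, G., *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics, Vol. 1834, Springer, Berlin, 2004.
11. BOLTE, J., DANIILIDIS, A., LEWIS, A., and SHIOTA, M., *Clarke Subgradients of Stratifiable Functions*, SIAM Journal on Optimization, Vol. 18, pp. 556–572, 2007.
12. IOFFE, A. D., *Critical Values of Set-Valued Maps with Stratifiable Graphs. Extensions of Sard and Smale–Sard Theorems*, Proceedings of the American Mathematical Society, Vol. 136, pp. 3111–3119, 2008.
13. BASU, S., POLLACK, R., and ROY, M.-F., *On the Combinatorial and Algebraic Complexity of Quantifier Elimination*, Journal of the ACM, Vol. 43, pp. 1002–1045, 1996.
14. DAVENPORT, J. H., and HEINTZ, J., *Real Quantifier Elimination Is Doubly Exponential*, Journal of Symbolic Computation, Vol. 5, pp. 29–35, 1988.
15. MOREIRA, C. G., *Hausdorff Measures and the Morse–Sard Theorem*, Publicacions Matemàtiques, Vol. 45, pp. 149–162, 2001.
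16. BORWEIN, J. M., and MOORS, W. B., *Essentially Smooth Lipschitz Functions*, Journal of Functional Analysis, Vol. 149, pp. 305–351, 1997.
17. GRINBERG, E. L., *On the Smoothness Hypothesis in Sard's Theorem*, American Mathematical Monthly, Vol. 92, pp. 733–734, 1985.
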